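# One Node per Label Is Not Optimal: The Sharp Width of a Conditionally Independent Layer in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Amin's Attribution Projection Calculus connects a source to $m$ labels through $m$ conditionally independent intermediate nodes, and proposes this architecture as optimal. We determine how far the layer can be narrowed if it must reproduce every label distribution to a fixed total variation error $\varepsilon$. For nodes with additive Gaussian noise and signal-to-noise ratio $\rho$, the least total dimension is
$$(2+o(1))\,\frac{h(\varepsilon)\,m}{\log(\rho\log m)},$$
where $h(\varepsilon)$ is the metric entropy of the probability simplex per label. The same formula, with $\rho=1$, holds for binary nodes whose biases stay away from $0$ and $1$. For unrestricted binary nodes we determine the width within a factor of two. Earlier results left a gap from order $m/\log m$ to order $m$. At fixed $\rho$, the optimal layer carries a vanishing fraction of the information needed to identify the label distribution, yet the destination samples from that distribution to within $\varepsilon$.

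## 1 Introduction

When a causal model routes all influence through noisy mediators, their number limits the effects it can express. Amin [1] uses one mediator per label and argues for this design by comparing it with two other graphs. That paper gives no quantitative criterion of optimality. We supply one, the least width that preserves all interventional label distributions to a given accuracy, and solve the resulting problem. None of the theorems of [1] is used.

Two arguments suggest that the width must be proportional to $m$. A label distribution has $m-1$ parameters. Describing it to fixed accuracy also takes order $m$ bits, while a noisy node carries a bounded number of bits.

The key observation is that the destination never needs the whole description. It needs one random piece, and it can let the noise decide which. A piece may therefore be readable only when the noise is unusually favorable. Our construction uses events of probability $m^{-o(1)}$, and these effectively multiply the signal-to-noise ratio by almost $\log m$.

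We prove the following:

- At every fixed accuracy, $O(m/\log\log m)$ nodes suffice.
- No encoder and decoder do better. For Gaussian and bounded binary nodes, even the leading constants match.
- For unrestricted binary nodes, one node per label becomes asymptotically optimal once $\varepsilon$ is smaller than every power of $1/\log m$.
- Learning a known function of $k$ independent bits with at most $k^2$ values takes $\Theta(k\log\log k)$ samples in the worst case, at fixed accuracy.

Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 proves the width theorem, and Section 5 lets the accuracy vary. Section 6 compares bounds and lists limitations. Section 7 gives the application to learning, and Section 8 concludes.

## 2 Background and Related Work

### 2.1 Universal Stochastic Layers

The closest result is due to Montúfar [2]; see also [3]. For $m$ a power of two, he shows that $m-1$ independent binary units and a fixed output layer approximate every label distribution arbitrarily well. Parameter counting makes this tight as the error tends to zero. With a general decoder the construction works for every $m$: output the index of the first active node, or $m$ if there is none. We know of no earlier sublinear construction at fixed error.

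### 2.2 Transformed Product Distributions

Daskalakis, Diakonikolas and Servedio [4] cover the output laws of any function of $k$ independent bits by about $(k/\delta)^k$ balls of radius $\delta$. This implies a width lower bound of order $m/\log m$. They also show that such laws can be learned from $O(k\varepsilon^{-2}\log(k/\varepsilon))$ samples, and that $\Omega(k)$ samples can be necessary.

### 2.3 Information Constraints

Barnes and Özgür [5] bound the trace of the Fisher information in a processed sample by a multiple of the mutual information. Our lower bounds turn the same principle into global covering estimates. They use the standard tensorization argument for strong data processing [6, 7] and Shtarkov's envelope integral [8].

### 2.4 Coding Beyond Transmission

Deterministic identification over $k$ Gaussian channel uses supports $\exp((\frac12+o(1))k\log k)$ messages [9, 10]. There the decision regions may overlap, whereas our decoder must choose a single label. In channel simulation [11, 12] the encoder may randomize. That would trivialize our problem, since the encoder could draw the label and transmit it, but it would make the nodes conditionally dependent. Our random lists and second-moment argument are in the tradition of soft covering [11] and mutual covering [13].

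## 3 Network Architecture and Problem Formulation

### 3.1 Bayesian Network Structure

As in [1], the source $\mathbf S$, the intermediate nodes $\mathbf X$ and the label $D\in[m]$ satisfy
$$P(\mathbf S,\mathbf X,D)=P(\mathbf S)\prod_{i=1}^kP(X_i\mid\mathbf S)\,P(D\mid\mathbf X).$$
The *width* $k$ counts scalar coordinates, so the architecture of [1] has $k\ge m$. The source acts through a vector $\theta=\theta(\mathbf S)$. We consider three node types.

- **Gaussian:** $\mathbf X=\theta+Z$, where $Z\sim N(0,I_k)$ and $|\theta|^2\le\rho k$.
- **Bounded binary:** $X_i\sim\mathrm{Bernoulli}(\theta_i)$ with $\theta_i\in[c_0,1-c_0]$, for a fixed $c_0\in(0,\frac12)$.
- **Unrestricted binary:** the same with $\theta_i\in[0,1]$.

The first type is the additive-noise model of [1], with the noise law and signal strength specified. Some bound on the signal is needed, since otherwise one node would suffice. We allow $\rho=(\log m)^{\beta+o(1)}$ for any fixed $\beta>-1$, which includes constant $\rho$. For binary nodes we put $\rho=1$ and $\beta=0$.

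### 3.2 Problem Formulation

A *decoder* is any kernel $P(D\mid\mathbf X)$. Write $p_\theta$ for the resulting label law. Since $\mathbf S$ is a root, $p_{\theta(\mathbf s)}$ is the law of $D$ under $do(\mathbf S=\mathbf s)$.

We ask for one decoder with which any prescribed family of interventional laws can be matched within $\varepsilon$ by choosing the map $\theta(\cdot)$. The effect of changing $\mathbf s$ on the probability of any set of labels is then preserved within $2\varepsilon$. For a one-hot source, $\theta(\cdot)$ can be taken linear. Our lower bounds also apply to a decoder designed for a single task, if that task realizes every label distribution.

Throughout, logarithms are natural, $L=\log m$, and limits are taken as $m\to\infty$. The simplex of laws on $[m]$ is $\Delta_m$, with metric $\mathrm{TV}(p,p')=\frac12\|p-p'\|_1$.

## 4 Width Analysis of the Intermediate Layer

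### 4.1 Core Definitions

**Definition 4.1 (Universal Width).** A decoder is *$\varepsilon$-universal* if every $p\in\Delta_m$ is within $\varepsilon$ of $p_\theta$ for some admissible $\theta$. The least width of such a decoder is $k(m,\varepsilon)$.

**Definition 4.2 (Simplex Entropy).** $H(m,\varepsilon)$ is the logarithm of the least number of radius-$\varepsilon$ balls, centered in $\Delta_m$, that cover $\Delta_m$.

We need the following elementary facts, proved in Appendix A.

**Theorem 1 (Entropy per Label).** *For $0<\varepsilon<1$,*
$$(m-1)\log\frac1{4\varepsilon}\le H(m,\varepsilon)\le m\log\frac9\varepsilon .$$
*The limit $h(\varepsilon)=\lim_m H(m,\varepsilon)/m$ exists, and it is positive and continuous on $(0,1)$.*

### 4.2 Limits on Every Decoder

A label contains at most $L$ nats, so it cannot depend much on a small share of the noise. This bounds the number of distinguishable label laws.

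**Theorem 2 (Gaussian Covering).** *Let $0<\delta<1$ and $N=\lceil4L/\delta^2\rceil$. For every decoder on $k$ Gaussian nodes, the laws $p_\theta$ have a $\delta$-cover of size at most $2\,(e(1+N\rho))^{k/2}$.*

*Proof.* Fix $\theta$ and write $Z=(Z_1+\dots+Z_N)/\sqrt N$ with independent standard Gaussian vectors $Z_j$. By symmetry and independence,
$$N\,I(Z_1;D)\le I(Z_1,\dots,Z_N;D)\le L.$$
Put $W=\theta+Z_1/\sqrt N$. The law $Q_w$ of $D$ given $W=w$ does not depend on $\theta$. Since $I(Z_1;D)=\mathbb E\,\mathrm{KL}(Q_W\|p_\theta)$, Pinsker's inequality gives $\mathbb E\,\mathrm{TV}(Q_W,p_\theta)^2\le L/(2N)$. Hence, with probability at least $\frac12$, $W$ lies in
$$A_\theta=\{w:\mathrm{TV}(Q_w,p_\theta)\le\delta/2\}.$$

For $c>0$ we have $|w-\theta|^2\ge |w|^2/(1+c)-|\theta|^2/c$. Taking $c=N\rho$ shows that, for every admissible $\theta$, the density of $W$ is at most
$$f(w)=e^{k/2}\Big(\frac N{2\pi}\Big)^{k/2}\exp\Big(-\frac{N|w|^2}{2(1+N\rho)}\Big).$$
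Thus $\int_{A_\theta}f\ge\frac12$, while $\int f=(e(1+N\rho))^{k/2}$.

Laws $p_\theta$ at pairwise distances greater than $\delta$ have disjoint sets $A_\theta$. A maximal such family therefore has at most $2\int f$ members, and it is a $\delta$-cover. ∎

**Theorem 3 (Bias Rounding).** *Let $B\ge2$ and $0<\delta<1$. There is a set $\Gamma\subset(0,1)$ of at most $9\sqrt{B(L+B)}/\delta$ biases with the following property. For every $k$, every decoder on $k$ binary nodes, and every $\theta$ with all $|\operatorname{logit}\theta_i|\le B$, some $u\in\Gamma^k$ satisfies $\mathrm{TV}(p_u,p_\theta)\le\delta$.*

*Proof.* Put $\alpha=\delta/(3\sqrt{L+B})$. Let $\Gamma$ consist of the biases with logits $\pm(j\alpha)^2$, for $0\le j\le\lceil\sqrt B/\alpha\rceil$. This set satisfies the size bound.

Round each $\theta_i$ independently to a neighboring grid point $U_i$, with $\mathbb EU_i=\theta_i$. Then draw $X_i\sim\mathrm{Bernoulli}(U_i)$ and apply the decoder. The label has law $p_\theta$, and its conditional law given $U$ is $p_U$.

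Let $\lambda_i=\max(2,|\operatorname{logit}\theta_i|)$. The two neighbors of $\theta_i$ differ in logit by at most $3\alpha\sqrt{\lambda_i}\le1$. The derivative of the logistic function changes by a factor of at most $e$ on a unit interval. Therefore
$$\operatorname{Var}U_i\le18\alpha^2\lambda_i\,\theta_i^2(1-\theta_i)^2.$$

Suppose $U_i - X_i - V$ is a Markov chain. Condition on a value of $V$ under which $X_i$ has mean $\nu$. The conditional law of $U_i$ has density
$$1+\frac{(\nu-\theta_i)(u-\theta_i)}{\theta_i(1-\theta_i)}$$
with respect to its original law. Its chi-square divergence, and hence its KL divergence, is at most $18\alpha^2\lambda_i(\nu-\theta_i)^2$.

The refined Pinsker inequality [14] states that, with $x=\operatorname{logit}\theta_i$,
$$\mathrm{KL}(\mathrm{Bernoulli}(\nu)\,\|\,\mathrm{Bernoulli}(\theta_i))\ge\frac{x}{\tanh(x/2)}(\nu-\theta_i)^2 .$$
The coefficient, read as $2$ at $x=0$, is at least $\lambda_i$. Averaging over $V$ gives $I(U_i;V)\le18\alpha^2I(X_i;V)$.

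The pairs $(U_i,X_i)$ are independent, so the chain rule and data processing give
$$\begin{aligned}I(U;D)&=\sum_iI(U_i;D,U_{<i})\le18\alpha^2\sum_iI(X_i;D,U_{<i})\\&\le18\alpha^2\sum_iI(X_i;D,X_{<i})=18\alpha^2I(\mathbf X;D)\le18\alpha^2L.\end{aligned}$$
Some $u\in\Gamma^k$ thus has $\mathrm{KL}(p_u\|p_\theta)\le18\alpha^2L\le2\delta^2$. Pinsker's inequality finishes the proof. ∎

The grid depends on neither the decoder nor the width. For unrestricted biases, truncating the logits at $B=\max(2,\log(k/\delta))$ changes $p_\theta$ by at most $ke^{-B}\le\delta$. The laws $p_\theta$ then have a $2\delta$-cover of size at most
$$\big(9(L+B)/\delta\big)^k.\tag{1}$$

### 4.3 Probe Lists

We now turn to the construction. Its basic unit stores $n$ symbols in the direction of a vector in $\mathbb R^K$. Fix $\gamma\in(0,1)$ and set
$$\eta=L^{-2},\qquad R=L^{(1-\gamma)(1+\beta)/2},\qquad K=\lceil L^{10+4\beta}\rceil,\qquad \zeta=2\sqrt{(\log K)/K}.$$
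Since $\beta>-1$,
$$R\to\infty,\quad R^2=o(\rho L),\quad R^4\zeta^2\to0,\quad \zeta=o(\eta/R),\quad L^4=o(K).\tag{2}$$

Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^K$. We use two standard cap bounds: $\sigma\{\omega_1\ge t\}\le e^{-Kt^2/2}$, and a cap of chordal radius $r\le1$ has measure at most $r^{K-1}$. By the first, the set $\Omega$ of unit vectors with $\|\omega\|_\infty\le\zeta$ has measure at least $1-2/K$.

**Definition 4.3 (Probe Response).** A *probe* is a vector $g\in\{\pm1\}^K$. Its *response* to $\omega\in\Omega$ is
$$\phi_\omega(g)=e^{-R^2/2}\prod_{i=1}^K\big(1+g_i\tanh(R\omega_i)\big)=\frac{e^{R\langle g,\omega\rangle-R^2/2}}{\prod_i\cosh(R\omega_i)}.$$

**Theorem 4 (Probe Lists).** *Let $q$ be an integer with $(\log L)^{3/2}\le\log q\le2(\log L)^4$, and put*
$$n=\lfloor(1-\gamma)K\log R/\log q\rfloor.$$
*For large $m$ there are finite lists of probes $C_{t,j}$, indexed by $t\in[n]$ and $j\in\mathbb Z_q$, such that at least half of all $v\in\mathbb Z_q^n$ admit an $\omega\in\Omega$ with both of these properties:*

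1. *For each $t$, one entry of $C_{t,v_t}$ has response in $[1,e^\eta]$.*
2. *All remaining entries of all the lists have total response at most $\eta$.*

*Proof.* Put $\tau=\eta^2/(nq)$. Draw the lists as independent Poisson processes whose intensity $\Lambda$ is $\tau e^{R^2/2}$ times the uniform law on $\{\pm1\}^K$. Then $\phi_\omega\,d\Lambda=\tau\,dQ_\omega$, where $Q_\omega$ is the product law with means $\tanh(R\omega_i)$. Define
$$E_\omega=\{g:1\le\phi_\omega(g)\le e^\eta\},\qquad a_\omega=\Lambda(E_\omega).$$

*Step 1: one direction.* Under $Q_\omega$, the variable $\log\phi_\omega$ is a constant plus a sum of independent centered terms, each bounded by $2R\zeta$. Since $\sum_i(R\omega_i)^4\le R^4\zeta^2\to0$, Taylor expansion shows that its mean is $o(1)$ and its variance is $R^2-o(1)$.

The Berry–Esseen theorem approximates its distribution function by the corresponding normal one with error $O(\zeta)=o(\eta/R)$. So $Q_\omega(E_\omega)=(1+o(1))\eta/(\sqrt{2\pi}R)$, uniformly on $\Omega$. It follows that
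$$\frac{\tau\eta}{3R}\le a_\omega\le\tau.\tag{3}$$

*Step 2: two directions.* For large $m$ we have $\sum_i\log\cosh(R\omega_i)\ge R^2/2-1$. Thus $g\in E_\omega$ implies $\langle g,\omega\rangle\ge R-1/R$.

Let $r=|\omega-\omega'|$. If $r=2$, then $E_\omega\cap E_{\omega'}$ is empty. Otherwise $|\omega+\omega'|^2=4-r^2>0$, and Hoeffding's inequality gives
$$\Lambda(E_\omega\cap E_{\omega'})\le\tau e^{R^2/2}\exp\Big(-\frac{2(R-1/R)^2}{4-r^2}\Big)\le e^2\tau\, e^{-R^2r^2/8}.$$
Together with (3), this yields
$$\frac{\Lambda(E_\omega\cap E_{\omega'})}{a_\omega a_{\omega'}}\le Ge^{-R^2r^2/8},\qquad G=\frac{70R^2nq}{\eta^4}.\tag{4}$$
Here $\log G=\log q+O(\log L)=(1+o(1))\log q$.

*Step 3: first moment.* Fix $v$. Let $A_\omega$ be the event that:

- each list $C_{t,v_t}$ has exactly one entry in $E_\omega$, and the other lists have none;
- the entries outside $E_\omega$ have total response at most $\eta$.

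The first condition has probability $a_\omega^ne^{-nqa_\omega}\ge a_\omega^ne^{-\eta^2}$. The second is independent of the first. It has probability at least $1-\eta$, because the expected total response is at most $nq\tau=\eta^2$. Therefore
$$Y=\int_\Omega a_\omega^{-n}\,\mathbf 1_{A_\omega}\,d\sigma(\omega)$$
satisfies $\mathbb EY\ge1-o(1)$.

*Step 4: second moment.* The probability that a list meets both $E_\omega$ and $E_{\omega'}$ is at most the expected product of the two counts. That expectation equals $a_\omega a_{\omega'}+\Lambda(E_\omega\cap E_{\omega'})$. By (4),
$$\mathbb EY^2\le\iint\big(1+Ge^{-R^2|\omega-\omega'|^2/8}\big)^n\,d\sigma\,d\sigma.$$
Split the integral at distance $r_0=4\sqrt{\log G}/R=R^{-1+o(1)}$. Since $n/G\to0$,
$$\mathbb EY^2\le(1+1/G)^n+r_0^{K-1}(1+G)^n\le1+o(1)+R^{-(\gamma-o(1))K}=1+o(1).$$

Hence $\Pr(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\to1$, uniformly in $v$. If $Y>0$, a suitable $\omega$ exists. Averaging over $v$ gives the required lists. ∎

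The symbols occupy about $(1-\gamma)\log R$ nats per coordinate, so they cannot all be recovered through the noise. We next show that one randomly selected symbol can be.

### 4.4 Reading a Random Table Entry

**Theorem 5 (Table Look-Up).** *Let $m/L\le J\le m$ and $(\log L)^{3/2}\le\log M\le(\log L)^4$. For each node type and large $m$, there is a decoder with outputs in $[J]\times[M]$ and width*
$$(2+o(1))\,\frac{J\log M}{\log(\rho L)}$$
*with the following property. For every table $u\in[M]^J$ and every $w\in\Delta_J$, some admissible $\theta$ gives an output law within $6L^{-2}$ of the law $\pi$ of $(c,u_c)$, where $c\sim w$.*

*Proof.* Fix $\gamma$ and use the parameters of Section 4.3. Put $T=\lceil K/\eta\rceil$ and $q=M(T+1)$, so that $\log q=(1+o(1))\log M$. Identify $\mathbb Z_q$ with $[M]\times\{0,\dots,T\}$.

Take $n\le K$ and the lists from Theorem 4, and let $\mathcal V\subset\mathbb Z_q^n$ be the set of vectors they serve. By a union bound, some $\lfloor n\log_2q\rfloor+1$ translates of $\mathcal V$ cover $\mathbb Z_q^n$. Fix such a family.

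*Step 1: blocks.* Divide the table into $\lceil J/n\rceil$ blocks of $n$ entries, padding with entries of weight zero. Index the entries by $(b,t)$, and let $w_b=\sum_tw_{b,t}$. Put
$$\hat w_b=\lfloor m^2w_b\rfloor/m^2,\qquad d_{b,t}=\lfloor Tw_{b,t}/w_b\rfloor,$$
with $d_{b,t}=0$ if $w_b=0$. The measure
$$\hat\pi(b,t,y)=\hat w_b\,\frac{d_{b,t}}T\,\mathbf 1\{y=u_{b,t}\}$$
satisfies $\|\hat\pi-\pi\|_1\le n/T+1/m\le2\eta$.

The *message* of block $b$ is $v_b=((u_{b,t},d_{b,t}))_{t\le n}\in\mathbb Z_q^n$. Use the fixed family to choose a shift $z_b$ with $v_b+z_b\in\mathcal V$. Call the block *heavy* if $w_b>m^{-1/2}$, and *light* otherwise.

*Step 2: side information.* Transmit $\hat w_b$ and the index of $z_b$ for every block, using $O(L)$ bits per block. Also transmit the indices and messages of the at most $\sqrt m$ heavy blocks, padded to a fixed length.

Repeat each bit on $\lceil L^3\rceil$ nodes, with means $\pm\sqrt\rho$ or biases $c_0,1-c_0$. Since $\rho\ge1/L$ for large $m$, all bits are decoded correctly except with probability $e^{-\Omega(L^2)}$. By (2), the number of nodes used is
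$$O(L^4J/n)+\sqrt m\,L^{O(1)}=o(KJ/n).$$
These nodes are independent of the rest. We condition on correct decoding until the last step.

*Step 3: encoding a light block.* Give each block $K$ further nodes. In a heavy block they are ignored, and we give them mean $0$ or bias $\frac12$. In a light block, let $\omega$ be the direction serving $v_b+z_b$, and put $\kappa=\sqrt{L/(16K)}\to0$. We choose $\theta$ so that a fixed function $\xi_i$ of $X_i$ satisfies
$$|\xi_i|\le1,\qquad\mathbb E\xi_i=\tanh(R\omega_i),\qquad\operatorname{Var}\xi_i\le\kappa^2.\tag{5}$$

For binary nodes, take $\xi_i=\kappa(2X_i-1)$ and $\theta_i=\frac12+\tanh(R\omega_i)/(2\kappa)$. This is admissible because $\beta=0$ gives $R\zeta/\kappa=8R\sqrt{(\log K)/L}\to0$.

For Gaussian nodes, let $\xi_i$ be $\kappa X_i$ clipped to $[-1,1]$. Its variance is at most $\kappa^2$. Its mean is an odd function of $\theta_i$, with derivative at least $\kappa/2$ on $|\theta_i|\le1/(2\kappa)$. Since $R\zeta\to0$, the required mean is attained with $|\theta_i|\le2R|\omega_i|/\kappa$. The block then has energy at most $64KR^2/L\le\rho K$, by (2).

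For each probe $g$, the decoder can compute
$$F_{b,g}=e^{-R^2/2}\prod_i(1+g_i\xi_i)\ge0.$$
By independence and (5),
$$\mathbb EF_{b,g}=\phi_\omega(g),\qquad\mathbb EF_{b,g}^2\le(1+4\kappa^2)^K\phi_\omega(g)^2\le m^{1/4}\phi_\omega(g)^2.\tag{6}$$

*Step 4: decoding.* The decoder forms a nonnegative measure $\nu$. On heavy blocks it sets $\nu=\hat\pi$. On light blocks it sets
$$\nu(b,t,y)=\hat w_b\sum_{d=0}^T\frac dT\sum_{g\in C_{t,\,(y,d)+z_{b,t}}}F_{b,g}.$$
It samples from $\nu/|\nu|$, where $|\nu|$ is the total mass. If $\nu=0$, or if the sample is a padding entry, it returns a fixed output.

Apply Theorem 4 and (6), and recall that $\sum_td_{b,t}/T\le1$. On a light block, $\mathbb E\nu$ differs from $\hat\pi$ in $\ell_1$ by at most $\hat w_b(e^\eta-1+\eta)\le3\eta w_b$. Thus $\|\mathbb E\nu-\pi\|_1\le5\eta$.

By (6) and Minkowski's inequality, the mass of a light block has second moment at most $m^{1/4}(2w_b)^2$. The blocks are independent, so
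$$\operatorname{Var}|\nu|\le4m^{1/4}\sum_{b\text{ light}}w_b^2\le4m^{-1/4}.$$
Normalizing $\nu$ moves it by exactly $\big||\nu|-1\big|$ in $\ell_1$. The output law therefore has $\ell_1$ distance from $\pi$ at most
$$\mathbb E\big||\nu|-1\big|+5\eta\le2m^{-1/8}+10\eta.$$
Including the side-information error, the total variation error is at most $6\eta$ for large $m$.

The width is
$$(1+o(1))\frac{KJ}n=\frac{2+o(1)}{(1-\gamma)^2}\cdot\frac{J\log M}{\log(\rho L)}.$$
This holds for each fixed $\gamma$. Letting $\gamma$ tend to zero sufficiently slowly proves the theorem. ∎

### 4.5 The Optimal Width

**Theorem 6 (Width Optimality).** *Fix $\varepsilon\in(0,1)$. For Gaussian nodes and for bounded binary nodes,*
$$k(m,\varepsilon)=(2+o(1))\,\frac{h(\varepsilon)\,m}{\log(\rho\log m)}.$$
*For unrestricted binary nodes,*
$$(1-o(1))\,\frac{h(\varepsilon)\,m}{\log\log m}\le k(m,\varepsilon)\le(2+o(1))\,\frac{h(\varepsilon)\,m}{\log\log m}.$$

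*Proof.* For the upper bounds, fix $\varepsilon'\in(0,\varepsilon)$ and put $s=\lceil(\log L)^2\rceil$. Take a minimal $\varepsilon'$-cover of $\Delta_s$. By Theorem 1, its size $M$ satisfies $\log M=(h(\varepsilon')+o(1))s$.

Split the labels into $J=\lceil m/s\rceil$ groups of size $s$. Pad the last group with dummy labels, which are finally mapped to a real label. Given $p\in\Delta_m$, let $w_c$ be the mass of group $c$. Let $u_c$ index a member of the cover within $\varepsilon'$ of the conditional law on that group, chosen arbitrarily if $w_c=0$.

Run the decoder of Theorem 5. On output $(c,y)$, draw a label in group $c$ from the $y$th member of the cover. The error is at most $\varepsilon'+6L^{-2}\le\varepsilon$, and $J\log M=(h(\varepsilon')+o(1))m$. Let $\varepsilon'\uparrow\varepsilon$ and use the continuity of $h$.

For the lower bounds, fix a small $\delta>0$. If a decoder is $\varepsilon$-universal, any $\delta$-cover of its laws is an $(\varepsilon+\delta)$-cover of $\Delta_m$. Theorem 2, or Theorem 3 with constant $B$, gives
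$$H(m,\varepsilon+\delta)\le\log2+\big(\tfrac12+o(1)\big)\,k\log(\rho L).$$
For unrestricted nodes we may assume $k\le m-1$, by Section 2.1. Then $B=O(L)$ in (1), so
$$H(m,\varepsilon+2\delta)\le(1+o(1))\,k\log L.$$
Apply Theorem 1 and let $\delta\downarrow0$. ∎

Thus all but a vanishing fraction of the $m$ intermediate nodes can be dispensed with, and Theorem 6 identifies that fraction.

## 5 Extension to Vanishing Error

Parameter counting gives the right answer again at sufficiently high accuracy. The change occurs when $1/\varepsilon$ is polylogarithmic in $m$.

**Theorem 7 (Accuracy Threshold).** *Consider unrestricted binary nodes and $\varepsilon=\varepsilon_m\in(0,\frac12)$.*

1. *If $\log(1/\varepsilon)/\log\log m\to0$, then $k(m,\varepsilon)=o(m)$.*
2. *If $\log(1/\varepsilon)/\log\log m\to\infty$, then $k(m,\varepsilon)=(1-o(1))m$.*

*Proof.* For the first claim, repeat the construction of Theorem 6 with $\varepsilon'=\varepsilon/2$ and $M=\lceil(18/\varepsilon)^s\rceil$. This $M$ suffices by Theorem 1, and $6L^{-2}\le\varepsilon/2$ for large $m$. The width is $(2+o(1))m\log(18/\varepsilon)/\log L=o(m)$.

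For the second, we have $k\le m-1$. Theorem 1 and (1), with $\delta=\varepsilon/2$, give
$$(m-1)\log\frac1{8\varepsilon}\le k\log\frac{18(L+B)}\varepsilon,\qquad B=O(\log(m/\varepsilon)).$$
The right side is $(1+o(1))k\log(1/\varepsilon)$. ∎

## 6 Comparative Analysis with Existing Results

### 6.1 Comparison of Bounds

The table lists widths for fixed $\varepsilon$ and $\rho$.

| Result | Lower bound | Upper bound |
|---|---|---|
| One scalar node per label [1] | none | $m$ (proposed) |
| Binary nodes, from [4] and [2] | $\Omega(m/\log m)$ | $m-1$ |
| Theorem 6, Gaussian or bounded binary | $(2-o(1))\frac{h(\varepsilon)m}{\log\log m}$ | $(2+o(1))\frac{h(\varepsilon)m}{\log\log m}$ |
| Theorem 6, unrestricted binary | $(1-o(1))\frac{h(\varepsilon)m}{\log\log m}$ | $(2+o(1))\frac{h(\varepsilon)m}{\log\log m}$ |

Transmitting the index of a covering point at Shannon capacity would use about $2h(\varepsilon)m/\log(1+\rho)$ Gaussian nodes. The optimal layer obeys the same formula with $\rho$ replaced by $\rho\log m$.

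### 6.2 Limitations

1. **Scale.** The gain is asymptotic and grows slowly. The decoder comes from the probabilistic method and is not claimed to be a sigmoid layer.
2. **Derivatives.** The encoder may be discontinuous. Finite interventional contrasts are preserved, but derivative-based attribution scores need not be.
3. **Extreme biases.** For unrestricted binary nodes, the leading constant is determined only within a factor of two.

## 7 Application to Learning

For functions with at most $k^2$ values, the same tools improve both sample bounds of [4] and make them meet.

**Theorem 8 (Sample Complexity).** *Fix $\varepsilon\in(0,\frac1{10}]$ and let $k\ge k_0(\varepsilon)$. Consider learning the law of $f(\mathbf X)$ to error $\varepsilon$ with probability $\frac9{10}$, where $f:\{0,1\}^k\to[k^2]$ is known and $\mathbf X$ has an unknown product law. For the worst $f$, the number of samples of $f(\mathbf X)$ required is $\Theta(\varepsilon^{-2}k\log\log k)$, with absolute implied constants.*

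*Proof.* A $\delta$-cover of size $N$ allows learning to error $6\delta$ from $O(\delta^{-2}\log N)$ samples [4]. The upper bound follows from (1).

For the lower bound, put $m=\lfloor\frac12k\log\log k\rfloor$ and $s=\lceil(\log L)^2\rceil$. Apply Theorem 5 with $M=2^s$, $J=\lceil m/s\rceil$ and uniform $w$. It uses $(\log2+o(1))k$ nodes.

View the table as a string $v$ of $N=Js$ bits. Choose a uniform position within the returned entry. Output that position together with its bit, flipped with probability $\frac12-5\varepsilon$. The unused nodes, set to be fair, supply the decoder's randomness up to exponentially small error. This defines a deterministic $f$ with $2N\le k^2$ values.

With an exact look-up, each output law would have KL divergence at most $100\varepsilon^2$ from uniform. Strings at Hamming distance at least $N/4$ would give laws at distance at least $\frac52\varepsilon$. The Gilbert–Varshamov bound provides $e^{N/8}$ strings with this pairwise separation.

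The actual laws differ from these by $O(L^{-2})$. On $2N$ outcomes, this changes the entropy by $o(1)$. They therefore remain more than $2\varepsilon$ apart, with divergence at most $100\varepsilon^2+o(1)$ from uniform. Fano's inequality now requires $\Omega(N/\varepsilon^2)$ samples. ∎

## 8 Conclusion

At fixed accuracy, the one-node-per-label architecture can be narrowed by a factor of order $\log\log m$, and by no more. The construction lets the noise select which part of the label distribution is read. The lower bound uses only the fact that a label holds at most $\log m$ nats.

Two questions remain open:

- What is the leading constant for unrestricted binary nodes?
- Can an explicit decoder attain the optimal width?

## Appendix A: Proof of Theorem 1

*Bounds.* In the affine hull of $\Delta_m$, a ball of radius $\varepsilon$ is a translate of $\varepsilon(\Delta_m-\Delta_m)$. The Rogers–Shephard inequality [15] states that $\operatorname{vol}(C-C)\le\binom{2d}d\operatorname{vol}C$ for a convex body $C\subset\mathbb R^d$. So each ball has at most $(4\varepsilon)^{m-1}$ times the volume of the simplex, which gives the lower bound.

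For the upper bound, take the laws whose entries are multiples of $1/N$, where $N=\lceil m/\varepsilon\rceil$. They form an $\varepsilon$-cover of size at most $\binom{N+m}m\le(9/\varepsilon)^m$.

*Positivity.* Fix an integer $r\ge2/(1-\varepsilon)$ and form $J=\lfloor m/r\rfloor$ disjoint groups of $r$ labels. Choose a label $y_c$ uniformly and independently from each group. Let $p$ be uniform on the chosen labels. For any fixed $p'\in\Delta_m$,
$$1-\mathrm{TV}(p,p')=\sum_c\min\big(p'(y_c),1/J\big)$$
has mean at most $1/r$. By Hoeffding's inequality, $\Pr(\mathrm{TV}(p,p')\le\varepsilon)\le e^{-J(1-\varepsilon)^2/2}$. Hence $H(m,\varepsilon)\ge J(1-\varepsilon)^2/2$.

*Continuity.* Fix any integer $r\ge1$ and partition $[m]$ into $r$ groups of size at most $\lceil m/r\rceil$. Let $p'$ be a point of a minimal $\varepsilon$-cover with $t=\mathrm{TV}(p,p')\le\varepsilon$.

Some group carries at least $t/r$ of $(p-p')_+$, and some group carries at least $t/r$ of $(p'-p)_+$. So there is a zero-sum vector $z$, supported on these two groups, with
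$$\|z\|_1=2t/r,\qquad\|p-p'-z\|_1=2t(1-1/r).$$
The zero-sum vectors with this support and norm at most $2\varepsilon/r$ have an $(\varepsilon/r)$-net in $\ell_1$ of size at most $5^{2\lceil m/r\rceil}$. Let $z'$ be a net point nearest to $z$, and let $p''$ be the normalized positive part of $p'+z'$. Since $p''\le(p'+z')_+$ coordinatewise,
$$\mathrm{TV}(p,p'')=\sum_y(p''-p)_+(y)\le\tfrac12\|p'+z'-p\|_1\le\big(1-\tfrac1{2r}\big)\varepsilon.$$
Counting the choices of $p'$, the two groups and $z'$ gives
$$H\big(m,(1-\tfrac1{2r})\varepsilon\big)\le H(m,\varepsilon)+2\log r+2\lceil m/r\rceil\log5.$$
Together with monotonicity, this shows that $\overline h=\limsup_m H/m$ and $\underline h=\liminf_m H/m$ are continuous on $(0,1)$.

*Existence of the limit.* Split the labels into groups of size $s$, padding as in Theorem 6. Approximate the group masses within $\delta$ and each conditional law within $\varepsilon$. This gives
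$$H(m,\varepsilon+\delta)\le\lceil m/s\rceil\big(H(s,\varepsilon)+\log(9/\delta)\big).$$
Let $m\to\infty$, and then let $s\to\infty$ along a sequence attaining $\underline h(\varepsilon)$. We obtain $\overline h(\varepsilon+\delta)\le\underline h(\varepsilon)$. Letting $\delta\downarrow0$ completes the proof. ∎

## References

1. M. R. Amin. Attribution Projection Calculus: A novel framework for causal inference in Bayesian networks. arXiv preprint, May 2025.
2. G. Montúfar. Universal approximation of Markov kernels by shallow stochastic feedforward networks. arXiv:1503.07211, 2015.
3. T. Merkh and G. Montúfar. Stochastic feedforward neural networks: Universal approximation. arXiv:1910.09763, 2019.
4. C. Daskalakis, I. Diakonikolas and R. A. Servedio. Learning transformed product distributions. arXiv:1103.0598, 2011.
5. L. P. Barnes and A. Özgür. Fisher information and mutual information constraints. arXiv:2102.05802, 2021.
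6. R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.* 4, 1976.
7. M. Raginsky. Strong data processing inequalities and Φ-Sobolev inequalities for discrete channels. *IEEE Trans. Inf. Theory* 62, 2016.
8. Yu. M. Shtarkov. Universal sequential coding of single messages. *Probl. Inf. Transm.* 23, 1987.
9. M. J. Salariseddigh, U. Pereg, H. Boche and C. Deppe. Deterministic identification over fading channels. arXiv:2010.10010, 2020.
10. P. Colomer, C. Deppe, H. Boche and A. Winter. Optimal codes for deterministic identification over Gaussian channels: Closing the capacity gap. arXiv:2604.11782, 2026.
11. P. Cuff. Distributed channel synthesis. *IEEE Trans. Inf. Theory* 59, 2013.
12. C. F. Choi and C. T. Li. Multiple-output channel simulation and lossy compression of probability distributions. arXiv:2105.01045, 2021.
13. A. El Gamal and E. C. van der Meulen. A proof of Marton's coding theorem for the discrete memoryless broadcast channel. *IEEE Trans. Inf. Theory* 27, 1981.
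14. E. Ordentlich and M. J. Weinberger. A distribution dependent refinement of Pinsker's inequality. *IEEE Trans. Inf. Theory* 51, 2005.
15. C. A. Rogers and G. C. Shephard. The difference body of a convex body. *Arch. Math.* 8, 1957.
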